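# A Monotonicity Proof of Convergence for the DPPD Algorithm in Load-side Frequency Control with Strongly Convex Nonsmooth Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllable loads can regulate the frequency of a power system, but their costs are often nonsmooth. For this setting, Wang, Liu, Cao and Chow proposed a distributed proximal primal-dual (DPPD) algorithm and established its global convergence with a four-part Lyapunov function and invariance theory. This paper gives a shorter proof by a different route. In a suitable diagonal metric, DPPD is the projection flow of a monotone map, so the classical gap function of that map supplies a Lyapunov function. We assume a feasible problem, positive damping, unit load stepsizes, and convex costs whose smooth parts are $\beta$-strongly convex with $\beta>1/4$. Every trajectory then converges to an optimal equilibrium, with or without line limits, for any positive values of the other parameters. This contains the original theorem, which requires $\beta>1$ and prescribed stepsizes. If the initial loads are feasible, the velocity of the trajectory is $o(1/\sqrt t)$.

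## I. Introduction

A power system holds its nominal frequency only while supply and demand are balanced. Controllable loads can help to restore this balance quickly. The optimal load control (OLC) problem asks how to do so at least cost, within the limits of the loads and the lines.

A standard approach reads the network and its controllers as one primal-dual algorithm [2], with virtual phase angles enforcing the line limits [3]. Methods for nonsmooth costs fall into two groups. The first feeds back generalized gradients [4]. The second uses proximal operators, which keep the vector field continuous. In the second group, Wei et al. [5] track the subgradient of one nonsmooth term by an auxiliary state. Wang, Liu, Cao and Chow [1] combine this device with augmented multiplier feedback to obtain the DPPD algorithm. Their main result [1, Theorem 2] is its global convergence.

The proof in [1], the only one known to us, is long. It extends the construction of [5] to a four-part Lyapunov function built around an augmented Lagrangian. The derivative is split into more than a dozen labelled terms, which are offset group by group, and LaSalle's principle is then applied. Line limits require a second Lyapunov function [1, Corollary 1].

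Our proof draws instead on the theory of projection flows $\dot z=\Pi_Z(z-F(z))-z$. The regularized gap function and its descent property are due to Fukushima [6]. Its use as a Lyapunov function, together with the squared distance to a solution, is also known; see Xia and Wang [7], and [8]. Two issues remain when these ideas are applied to DPPD. First, monotonicity alone does not exclude periodic orbits [9]. Second, our map is only continuous, whereas the calculus of gap functions is usually developed for differentiable or locally Lipschitz maps [6], [10]. We prove everything we need about the gap function. The contributions are as follows.

1) We show that DPPD is the projection flow of a monotone map when the smooth costs are $\beta$-strongly convex with $\beta>1/4$ and the load stepsizes equal one (Lemma 1). The proof uses firm nonexpansiveness twice and contains no time derivative. It replaces the term-by-term analysis of [1].

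2) For feasible problems with positive damping, we deduce convergence to a single optimal equilibrium from every initial state (Theorem 2). No Lipschitz gradient, invariance principle or separate argument for line limits is needed. The remaining parameters may take any positive values.

3) Under the same conditions, we recover the $\liminf$ rate of [1]. For feasible initial loads, we improve it to the true limit $\sqrt t\,\|\dot z(t)\|\to0$ (Theorem 3).

Section II collects standard facts. Sections III and IV recall the problem and the algorithm. Section V contains the analysis, Section VI discusses two examples, and Section VII concludes. Two proofs are placed in the Appendix.

*Notations*: $\mathrm{col}\{\cdot\}$ stacks vectors, $\mathrm{diag}\{\cdot\}$ forms a block diagonal matrix, and $[\cdot]_+$ is the componentwise positive part. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a positive diagonal matrix $W$, we write $\langle a,b\rangle_W=a^TWb$, with norm $\|\cdot\|_W$.

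## II. Preliminaries

### A. Convex Analysis

The projection onto a closed convex set $X$ is $\Pi_X$, and its normal cone is $N_X$, taken to be empty outside $X$. A differentiable convex function $f$ has a continuous gradient. If $f$ is $\beta$-strongly convex, then $\langle\nabla f(a)-\nabla f(a'),a-a'\rangle\ge\beta\|a-a'\|^2$.

We use two further facts [11, Sections 23 and 28]. The subdifferential of a sum of proper convex functions is the sum of their subdifferentials if all but one are finite everywhere. For a finite convex objective under affine equality and inequality constraints, the Karush–Kuhn–Tucker (KKT) conditions are necessary and sufficient for optimality.

### B. Proximal Operator

For a proper lower semicontinuous convex function $f$, the proximal operator is characterized by
$$p=\mathbf{prox}_f(a)\iff a-p\in\partial f(p).\tag{1}$$
The projection $\Pi_X$ is the case $\partial f=N_X$. Since $\partial f$ is monotone, the points $p=\mathbf{prox}_f(a)$ and $p'=\mathbf{prox}_f(a')$ satisfy the firm nonexpansiveness inequality
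$$\|p-p'\|^2\le\langle p-p',a-a'\rangle.\tag{2}$$

### C. Dini Derivative

Let $\mathcal D^-\varphi(t)=\limsup_{\tau\downarrow0}(\varphi(t)-\varphi(t-\tau))/\tau$. If $\varphi$ and $\psi$ are continuous on $[0,T)$, then [12, Appendix I]
$$\mathcal D^-\varphi\le-\psi\ \text{ on }(0,T)\quad\Longrightarrow\quad\varphi(t)+\int_0^t\psi\ \text{ is nonincreasing}.\tag{3}$$

## III. System Model and Problem Statement

### A. Power network model

The network is a connected graph with $n$ buses, $l$ oriented lines and incidence matrix $C\in\mathbb R^{n\times l}$. The susceptances and damping coefficients form positive diagonal matrices $B$ and $D$. The frequency deviations $\omega$, phase angles $\theta$ and line flows $P$ obey the linearized swing equations
$$\dot\theta=\omega,\qquad\dot P=BC^T\omega,\qquad M\dot\omega=P^{in}-d-D\omega-CP.\tag{4}$$
Here $d$ is the controllable load and $P^{in}$ is a constant injection. The inertia matrix $M$ is diagonal and vanishes at load buses.

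### B. Problem statement

The cost of load $i$ is $f_{i,0}+f_{i,1}+f_{i,2}$. The function $f_{i,0}:\mathbb R\to\mathbb R$ is differentiable, $f_{i,1}$ is the indicator function of an interval $\Omega_i=[\underline d_i,\overline d_i]$, and $f_{i,2}:\mathbb R\to\mathbb R$ is convex. Put $f_k(d)=\sum_if_{i,k}(d_i)$, $f=f_0+f_1+f_2$ and $\Omega=\prod_i\Omega_i$. At nominal frequency, the OLC problem is
$$\min_{d,\theta}\ f(d)\quad\text{s.t.}\quad P^{in}-d-CBC^T\theta=0,\quad\underline P\le BC^T\theta\le\overline P.\tag{5}$$

***Assumption 1*** (Convexity): Every $f_{i,0}$ is $\beta$-strongly convex, where $\beta>1/4$.

***Assumption 2*** (Feasibility): Problem (5) has a feasible point with $d\in\Omega$.

These are weaker than the assumptions of [1], which are $\beta>1$ and Slater's condition.

## IV. The Algorithm

### A. Reformulation

As in [1], [3], a virtual phase angle $\hat\theta$ is introduced and (5) is replaced by
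$$\begin{aligned}\min_{d,\hat\theta,\omega,P}\quad&f(d)+\tfrac12\omega^TD\omega\\ \text{s.t.}\quad&u_1:=P^{in}-d-D\omega-CP=0,\\&u_2:=P^{in}-d-CBC^T\hat\theta=0,\\&\underline P\le BC^T\hat\theta\le\overline P.\end{aligned}\tag{6}$$
The multipliers of these constraints form the vector $y=\mathrm{col}\{\lambda,\mu,\nu^-,\nu^+\}$.

### B. DPPD Algorithm

The algorithm sets $\omega=\lambda$. Define $q=\mathbf{prox}_{f_2}(d-\kappa\eta)$, where $\eta$ is an auxiliary state, and
$$\bar y=\mathrm{col}\{\bar\lambda,\bar\mu,\bar\nu^-,\bar\nu^+\}=\mathrm{col}\{\lambda+u_1,\ \mu+u_2,\ [\nu^-+\underline P-BC^T\hat\theta]_+,\ [\nu^++BC^T\hat\theta-\overline P]_+\}.$$
Let $u=\bar y-y$. Its first two blocks are $u_1$ and $u_2$. With unit load stepsizes, the DPPD algorithm [1, (9)] reads
$$\begin{aligned}\dot d&=\Pi_\Omega\big(d-\nabla f_0(d)+\kappa\eta+\bar\lambda+\bar\mu\big)-d,\\ \dot{\hat\theta}&=\rho_\theta\,CB(C^T\bar\mu+\bar\nu^--\bar\nu^+),\\ \dot P&=\rho_P\,C^T\bar\lambda,\\ \dot\eta&=\rho_\eta(q-d),\\ \dot y&=\rho_y\,u.\end{aligned}\tag{7}$$
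Throughout, $\kappa>0$ is arbitrary and $\rho_\theta,\rho_P,\rho_\eta,\rho_y$ are arbitrary positive diagonal matrices. The analysis in [1] takes $\kappa\in(0,1)$, $\rho_y=\frac12I$ and all other stepsizes equal to one. As there, the convergence results concern system (7).

Two compact forms will be used. First, put $x=\mathrm{col}\{d,\hat\theta,P\}$, $Y=\mathbb R^{2n}\times\mathbb R_+^{2l}$ and $E=\mathrm{diag}\{D,0,0,0\}$. Then
$$\bar y=\Pi_Y(y+b-Ax-Ey),\qquad A=\begin{bmatrix}I&0&C\\I&CBC^T&0\\0&BC^T&0\\0&-BC^T&0\end{bmatrix},\quad b=\begin{bmatrix}P^{in}\\P^{in}\\\underline P\\-\overline P\end{bmatrix}.\tag{8}$$

Second, write the state as $z=\mathrm{col}\{d,\xi\}$ with $\xi=\mathrm{col}\{\hat\theta,P,\eta,y\}$, and let $Z=\{z:d\in\Omega\}$. Define $F=\mathrm{col}\{F_d,F_\xi\}$, where $F_d=\nabla f_0(d)-\kappa\eta-\bar\lambda-\bar\mu$ and $-F_\xi$ stacks the last four right-hand sides of (7). Then $F$ is continuous, and (7) becomes
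$$\dot z=\Pi_Z(z-F(z))-z.\tag{9}$$

*Remark 1*: The case without line limits is obtained by deleting $\nu^\pm$, $\bar\nu^\pm$ and the last two block rows in (8). All arguments below apply to both cases.

## V. Optimality and Convergence Analysis

We first identify the equilibria. We then show that $F$ is monotone and deduce convergence.

### A. Optimality

The following routine fact corresponds to [1, Theorem 1]. We prove it to keep the paper self-contained.

**Theorem 1**: Under Assumptions 1 and 2, system (7) has an equilibrium. At every equilibrium, $\omega=0$, the point $(d,\hat\theta,\omega,P)$ solves (6), and $(d,\hat\theta)$ solves (5).

*Proof*: By (1), a state is an equilibrium exactly when
$$\begin{gathered}-\kappa\eta\in\partial f_2(d),\qquad\kappa\eta+\lambda+\mu-\nabla f_0(d)\in N_\Omega(d),\\ CB(C^T\mu+\nu^--\nu^+)=0,\qquad C^T\lambda=0,\qquad b-Ax-Ey\in N_Y(y).\end{gathered}$$
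The first line holds for some $\eta$ if and only if $\lambda+\mu\in\partial f(d)$. Together with the second line and $\omega=\lambda$, this is the KKT system of (6). Hence every equilibrium gives a minimizer, and every minimizer extends to an equilibrium.

A feasible point of (5) gives one of (6) with the same cost, by taking $\hat\theta=\theta$, $\omega=0$ and $P=BC^T\theta$. The feasible pairs $(d,\omega)$ of (6) with $d\in\Omega$ therefore form a nonempty polyhedron. The objective is continuous and coercive on it, so a minimizer exists.

At an equilibrium, $C^T\lambda=0$ gives $0=\langle\lambda,u_2-u_1\rangle=\lambda^TD\lambda$. Thus $\omega=\lambda=0$, and $(d,\hat\theta)$ is also optimal for (5). ∎

### B. Convergence

Give the state space the weight
$$W=\mathrm{diag}\{I,\ \rho_\theta^{-1},\ \rho_P^{-1},\ \kappa\rho_\eta^{-1},\ (I+E)\rho_y^{-1}\}.$$
This removes the stepsizes. In the blocks $(x,\eta,y)$,
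$$WF(z)=\mathrm{col}\big\{\mathrm{col}\{\nabla f_0(d)-\kappa\eta,0,0\}-A^T\bar y,\ \ \kappa(d-q),\ \ -(I+E)u\big\}.\tag{10}$$
Since $Z$ is a product of intervals, $\Pi_Z$ is also the projection in $\|\cdot\|_W$, and it satisfies (1) and (2) in that metric.

**Lemma 1** (Monotonicity): Let Assumption 1 hold, and let $\delta$ denote the difference of a quantity between any two states. There is $\gamma>0$, depending only on $\beta$, such that
$$\langle\delta F,\delta z\rangle_W\ge\gamma\big(\|\delta d\|^2+\|\delta q\|^2+\|\delta u\|^2\big).\tag{11}$$

*Proof*: By (10),
$$\langle\delta F,\delta z\rangle_W=\langle\delta\nabla f_0,\delta d\rangle-\kappa\langle\delta\eta,\delta q\rangle-\langle\delta\bar y,A\delta x\rangle-\langle(I+E)\delta u,\delta y\rangle.$$
Apply (2) to the definition of $q$ and to (8). Since $\delta\bar y=\delta y+\delta u$ and $E\succeq0$,
$$\begin{aligned}-\kappa\langle\delta\eta,\delta q\rangle&\ge\|\delta q\|^2-\langle\delta q,\delta d\rangle,\\ -\langle\delta\bar y,A\delta x\rangle&\ge\langle\delta y+\delta u,\ \delta u+E\delta y\rangle\ge\|\delta u\|^2+\langle(I+E)\delta u,\delta y\rangle.\end{aligned}$$
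Therefore
$$\langle\delta F,\delta z\rangle_W\ge\beta\|\delta d\|^2-\langle\delta q,\delta d\rangle+\|\delta q\|^2+\|\delta u\|^2.$$
This quadratic form is positive definite because $\beta>1/4$. ∎

The regularized gap function [6] of $F$ is
$$g(z)=\max_{p\in Z}\Big\{\langle F(z),z-p\rangle_W-\tfrac12\|z-p\|_W^2\Big\}.\tag{12}$$
Completing the square shows that the maximizer is $p=\Pi_Z(z-F(z))$, which equals $z+\dot z$ along (9). Hence $g$ is continuous and vanishes at equilibria.

If $F$ were differentiable, the chain rule would give $\dot g=\langle F+\dot z,\dot z\rangle_W-\langle\dot F,\dot z\rangle_W$, and Lemma 1 would bound the last term. The next lemma obtains such a bound without differentiating $F$. Note that $u_1$ and $u_2$ are affine in $z$, so they are differentiable along solutions.

**Lemma 2**: Under Assumption 1, every solution of (7) satisfies, for $t>0$ in its interval of existence,
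$$\mathcal D^-g\le\langle F+\dot z,\dot z\rangle_W-\gamma K,\qquad K:=\|\dot d\|^2+\|\dot u_1\|^2+\|\dot u_2\|^2.\tag{13}$$

*Proof*: See Appendix A. ∎

We can now state the main result.

**Theorem 2**: Let Assumptions 1 and 2 hold, with or without line limits. System (7) has a solution from every initial state. Every maximal solution is defined on $[0,\infty)$ and has the following properties.

1) If $d_i(0)\in\Omega_i$, then $d_i(t)\in\Omega_i$ for all $t\ge0$.

2) The trajectory $z(t)$ is bounded, and $\int_0^\infty\|\dot z\|^2dt<\infty$.

3) The trajectory converges to an equilibrium $z^*$, at which $\omega^*=0$ and $(d^*,\hat\theta^*,\omega^*,P^*)$ solves (6).

*Proof*: See Appendix B. ∎

The same estimates give the convergence rate.

**Theorem 3**: Under the conditions of Theorem 2, $\liminf_{t\to\infty}\sqrt t\,\|\dot z(t)\|=0$. If in addition $d(0)\in\Omega$, then $\lim_{t\to\infty}\sqrt t\,\|\dot z(t)\|=0$.

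*Proof*: The first claim holds because $\|\dot z\|^2$ is integrable at infinity and $1/t$ is not.

Now let $d(0)\in\Omega$, so that $z(t)\in Z$ for all $t$. By (9) and (1), $-(F+\dot z)$ is normal to $Z$ at $z+\dot z$. Testing against the point $z\in Z$ gives $\sigma:=-\langle F+\dot z,\dot z\rangle_W\ge0$. Evaluating (12) at its maximizer gives $g=\sigma+\frac12\|\dot z\|_W^2\ge0$.

By (13) and (3), $g$ is nonincreasing and $\int_0^\infty\sigma\,dt\le g(z(0))$. Hence $g$ is integrable, and
$$\tfrac t4\|\dot z(t)\|_W^2\le\tfrac t2\,g(z(t))\le\int_{t/2}^tg(z(s))\,ds\longrightarrow0.\qquad∎$$

**Corollary 1**: Theorems 2 and 3 and Corollary 1 of [1] hold under the assumptions made there.

*Proof*: Take $\beta>1$, $\kappa\in(0,1)$, $\rho_y=\frac12I$ and all other stepsizes equal to one in Theorems 2 and 3 above. ∎

*Remark 2*: Finiteness of $f_{i,2}$ is used only to produce an equilibrium. If $f_{i,2}$ is merely proper, lower semicontinuous and convex, Theorems 2 and 3 remain valid whenever an equilibrium exists.

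## VI. Case Studies

Two analytic examples illustrate the hypotheses.

### A. The test system of [1]

The 39-bus study in [1] uses $f_{i,0}(d_i)=a_id_i^2$ with $a_i\ge0.5$. One may take $\beta=1$, and Lemma 1 then holds with $\gamma=1/2$.

To relate (7) to the swing equations (4), [1, Remark 3] chooses $\rho_P=B$ and the stepsize $1/M_i$ for $\lambda_i$ at generator buses. These values are in general outside the analysis of [1]. Theorem 2 covers them whenever the problem is feasible. It also allows any finite positive stepsize for $\lambda_i$ at load buses, though not the infinite limit considered in that remark.

### B. The threshold $1/4$

Take $n\ge2$, no line limits, $f_0(d)=\frac\beta2\|d\|^2$ and $f_2=0$. Choose $\delta d\ne0$ with zero sum. By connectedness, there are $\delta\hat\theta$ and $\delta P$ with $A\delta x=0$. Setting $\delta y=0$ and $\kappa\,\delta\eta=\delta d/2$ gives
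$$\langle\delta F,\delta z\rangle_W=(\beta-\tfrac14)\|\delta d\|^2.$$
The threshold is therefore exact for Lemma 1. We do not claim that it is necessary for convergence.

## VII. Conclusion

With unit load stepsizes and $\beta>1/4$, the DPPD algorithm is the projection flow of a map that is monotone in a diagonal metric. For feasible problems with positive damping, this fact and the classical gap function give global convergence and its rate, with or without line limits. Unequal load stepsizes and smaller values of $\beta$ are left for further study.

## Appendix

In this appendix, inner products and norms of state vectors and their blocks are weighted by $W$, and the subscript is omitted. The weight on the $d$-block is the identity. Norms of $q$ and $u$ remain Euclidean.

### A. Proof of Lemma 2

Fix $t>0$ and write $\dot z=\dot z(t)$. Let $\delta$ denote the value at time $t$ minus the value at time $t-\tau$. The point $p=z(t)+\dot z$ is optimal in (12) at time $t$ and admissible at time $t-\tau$. Using it at both times gives
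$$\delta g\le\big\langle F(z(t-\tau))+\dot z+\tfrac12\delta z,\ \delta z\big\rangle-\langle\delta F,\dot z\rangle.$$
After division by $\tau$, the first term tends to $\langle F+\dot z,\dot z\rangle$ as $\tau\downarrow0$.

For the second term, write $F=F^0+\mathrm{col}\{h(d),0\}$, where $h_i(d_i)=f_{i,0}'(d_i)-\beta d_i$. Each $h_i$ is nondecreasing. If $\dot d_i\ne0$, then $\delta d_i$ has the sign of $\dot d_i$ for small $\tau$. Hence $\langle\delta h,\dot d\rangle\ge0$ for small $\tau$.

The map $F^0$ is $F$ for the smooth cost $\frac\beta2\|d\|^2$, so it is Lipschitz and satisfies (11). Since $\delta z=\tau\dot z+o(\tau)$,
$$\frac{\langle\delta F,\dot z\rangle}{\tau}\ge\frac{\langle\delta F^0,\dot z\rangle}{\tau}=\frac{\langle\delta F^0,\delta z\rangle}{\tau^2}+o(1)\ge\gamma K+o(1).$$
This proves (13). ∎

### B. Proof of Theorem 2

The right-hand side of (9) is continuous. By Peano's theorem, continuously differentiable solutions exist, and a maximal solution that stays bounded is defined on $[0,\infty)$. Fix any maximal solution.

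**1) Load limits.** By (7), $d_i+\dot d_i\in\Omega_i$. If $d_i(0)\in\Omega_i$, then
$$d_i(t)=e^{-t}d_i(0)+\int_0^te^{s-t}\big(d_i(s)+\dot d_i(s)\big)\,ds$$
is a weighted average of points of $\Omega_i$, so it lies in $\Omega_i$.

**2) Boundedness.** Let $z^*$ be any equilibrium; one exists by Theorem 1. Let $\Delta$ denote the value at $z$ minus the value at $z^*$. At $z^*$ we have $q=d$, $u=0$ and $F_\xi=0$. Define
$$V(z)=g(z)+\tfrac12\|\Delta z\|^2-\langle F(z^*),\Delta z\rangle.$$
This function is continuous, and $V(z^*)=0$. The choices $p=z^*$ and $p=\mathrm{col}\{d^*,\xi\}$ in (12) give, for every $z$,
$$V\ge\langle\Delta F,\Delta z\rangle\ge\gamma\|\Delta d\|^2,\qquad V\ge\tfrac12\|\Delta\xi\|^2+\langle\Delta F_d,\Delta d\rangle.$$
The first inequality controls $d$. The second then controls $\xi$, because $F_d$ is $\nabla f_0(d)$ plus an affine function of $z$. Thus $V$ is nonnegative, vanishes only at $z^*$, and has bounded sublevel sets.

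Applying (2) to the projection in (9), at $z$ and at $z^*$, gives $\langle\Delta F+\dot z,\Delta z+\dot z\rangle\le0$. Using Lemma 2, this inequality and Lemma 1 in turn,
$$\mathcal D^-V\le\langle\Delta F+\Delta z+\dot z,\dot z\rangle-\gamma K\le-\langle\Delta F,\Delta z\rangle-\gamma K\le-\gamma Q,\tag{14}$$
where $Q=\|\Delta d\|^2+\|\Delta q\|^2+\|u\|^2+K$. By (3), $V$ is nonincreasing along the solution. The solution is therefore bounded and global, and $\int_0^\infty Q\,dt<\infty$.

It follows that $\dot d$, $\dot\eta=\rho_\eta(\Delta q-\Delta d)$ and $\dot y=\rho_yu$ are square integrable. So are
$$C\dot P=-\dot u_1-\dot d-D\dot\lambda,\qquad CBC^T\dot{\hat\theta}=-\dot u_2-\dot d.$$
For any matrix $G$ and positive diagonal $\rho$, the map $G$ is injective on $\rho\,\mathrm{range}(G^T)$, since $G\rho G^Tv=0$ forces $G^Tv=0$. By (7), $\dot P$ lies in such a subspace for $G=C$. So does $\dot{\hat\theta}$ for $G=CBC^T$, whose range is that of $C$. Hence $\dot P$ and $\dot{\hat\theta}$ are square integrable as well.

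**3) Convergence.** We finish with the usual recentering argument (cf. Opial [13]). By statement 2, there are times $t_k\to\infty$ such that $\dot z(t_k)\to0$ and $z(t_k)$ converges. The limit is an equilibrium, by continuity of (9).

The equilibrium in the definition of $V$ was arbitrary, so take this limit as $z^*$. Then $V(z(t))$ is nonincreasing and tends to zero along $t_k$, so it tends to zero. Every cluster point of the bounded trajectory is therefore a zero of $V$, and so equals $z^*$. Thus $z(t)\to z^*$, and Theorem 1 gives optimality and $\omega^*=0$. ∎
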